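# Bounded Lookback in LTL$_f$ Modulo Theories: Recognition, Maximality and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bounded lookback, the condition on variable dependencies under which Geatti, Gianola, Gigante and Winkler proved LTL$_f$ modulo theories decidable over every decidable theory. We prove three results for quantifier-free formulas. First, it is decidable whether a formula has bounded lookback, although this was stated to be undecidable. The problem is PSPACE-complete over linear rational arithmetic (LRA), linear integer arithmetic (LIA) and uninterpreted functions (EUF). Second, over LIA and over EUF, bounded lookback is the greatest decidable fragment that can be defined by restricting dependency graphs. Third, satisfiability under bounded lookback is EXPSPACE-complete over LRA, 2EXPSPACE-complete over LIA and TOWER-complete over EUF. The last lower bound already holds for feedback-free formulas.

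## 1 Introduction

Linear Temporal Logic over finite traces (LTL$_f$) [4] describes behaviours by means of propositions. Its extension LTL$_f$ modulo theories (LTL$_f^{MT}$) [10] uses first-order constraints instead, and these may relate the values of variables at consecutive instants. The logic can thus describe data-aware processes, but it can also describe counter machines, and satisfiability is undecidable.

Geatti, Gianola, Gigante and Winkler [11] asked which fragments are decidable. Their answers are of two kinds. Some restrict the arithmetic that a formula may iterate. The others allow any decidable theory and restrict how variables depend on each other. The most general condition of the second kind is *bounded lookback* (BL), which bounds the length of paths in the dependency graphs of a formula. It comes from model checking [6], where it generalises the *feedback freedom* of database-driven systems [3].

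Three basic questions about BL have remained.

- *Can it be recognised?* It is stated in [11], without proof, that the existence of a bound is undecidable.
- *Can it be relaxed?* A more liberal condition on dependency graphs might still guarantee decidability.
- *What does it cost?* No complexity bound is given in [11], and the bound of [3] for feedback-free systems is hyperexponential.

We answer these questions for quantifier-free formulas. We show that BL is decidable, and that a bounded lookback is at most exponential in the size of the formula (Theorem 1). We then show that the dependency graphs of *any* formula without BL already support an undecidable satisfiability problem, both over LIA and over EUF (Theorem 2). For these two theories, this gives an effective dichotomy for all restrictions on dependency graphs.

Finally, we determine the complexity of the decidable side for the three theories considered in [11] (Theorem 3):

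| Theory | Quantifier-free satisfiability | Recognising BL | Satisfiability under BL |
|---|---|---|---|
| LRA | NP-complete | PSPACE-complete | EXPSPACE-complete |
| LIA | NP-complete | PSPACE-complete | 2EXPSPACE-complete |
| EUF | NP-complete | PSPACE-complete | TOWER-complete |

The first column is classical. The elementary bounds in the last column come from a small-value property of runs. The lower bounds exploit the fact that the control can compare two values bit by bit without creating a dependency between them.

Section 2 gives the background. Section 3 treats recognition, Section 4 maximality, and Section 5 complexity. Section 6 discusses related work and open problems.

## 2 Background

We use the syntax and semantics of [11]. Let $V$ be a set of $k\ge1$ data variables. Terms may contain $v\in V$ and its strong or weak next value. Formulas are built from literals with $\wedge$, $\vee$, tomorrow $\mathsf X$, weak tomorrow $\widetilde{\mathsf X}$, until $\mathsf U$ and release $\mathsf R$.

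A run consists of a model of a theory $\mathcal T$ and a finite non-empty sequence of assignments to $V$. At the last instant, an atom containing a strong next term is false. An atom whose next terms are all weak, and which has at least one, is true there. At other instants the two next values agree, and we write $v'$ for both.

**Throughout, temporal formulas are quantifier-free, and quantifier-free $\mathcal T$-satisfiability is decidable.** Numbers are written in binary, and LIA includes congruences modulo constants.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$. The class TOWER consists of the problems solvable in time $\mathrm{tow}(e(n))$ for some elementary function $e$ [19]. TOWER-hardness refers to elementary reductions. All other hardness results use polynomial-time reductions.

**Words of a formula.** The tableau of [10, 11] expands a set of formulas by splitting conjunctions, choosing disjuncts, and unfolding $\mathsf U$ and $\mathsf R$ once. The result contains only literals and formulas rooted by $\mathsf X$ or $\widetilde{\mathsf X}$.

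We view this as a finite automaton $\mathcal N_\phi$. Its *letters* are $\mathcal T$-satisfiable sets of literals over $V\cup V'$. Its states are the subsets of the closure of $\phi$, with $\{\phi\}$ initial, and one additional final state. An expansion $\Delta$ of the current state gives the following transitions, provided that the set read is a letter.

- Read the literals of $\Delta$ and move to $\{\psi\mid \mathsf X\psi\in\Delta\text{ or }\widetilde{\mathsf X}\psi\in\Delta\}$.
- If $\Delta$ has no $\mathsf X$-formula and its literals with next terms are true at a last instant, read its other literals and move to the final state.

The accepted words are the *words of $\phi$*. For $w=C_0\cdots C_{n-1}$, let $\Omega(w)=\bigwedge_i C_i(V^i,V^{i+1})$, where $V^i=\{v^i\mid v\in V\}$. We call $v^i$ an *occurrence* of $v$. The word $w$ is *feasible* if $\Omega(w)$ is $\mathcal T$-satisfiable.

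**Proposition 1 ([10]).** *A formula is satisfiable if and only if it has a feasible word.*

**Definition 1 (Dependency graph).** Two distinct occurrences are joined by an *equality edge* if $\Omega(w)$ contains the literal equating these two variables. They are joined by a *dependency edge* if they appear together in any other literal of $\Omega(w)$.

Let $\sim$ be the equivalence generated by the equality edges. The vertices of the graph $G(w)$ are the $\sim$-classes. Two distinct classes are adjacent if a dependency edge joins them.

**Definition 2 (Bounded lookback [11]).** The *lookback* of $\phi$ is the supremum of the lengths of simple paths in $G(w)$, over all words $w$ of $\phi$. The formula has BL if its lookback is finite.

As in [11], the supremum includes infeasible words. That paper uses *pre-models*, which also list the closure formulas entailed at each position. This changes the automaton, but our decision procedure for BL applies to any finite automaton over such letters.

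**Example 1.** Apart from isolated vertices, the graphs of $(x'=x\wedge x+y>0)\,\mathsf U\,(y=1)$ are stars. The formula has lookback 2, although its graphs have arbitrarily large components. The formula $(x'=x+y)\,\mathsf U\,(x=1)$ does not have BL.

The instants at which a class has occurrences form an interval, called its *span*. Hence the sets of classes meeting $V^i\cup V^{i+1}$ form a path decomposition, and $G(w)$ has pathwidth less than $2k$.

**Tree-depth.** An *elimination forest* of a graph is a rooted forest on its vertices in which every edge of the graph joins a vertex to one of its ancestors. The *tree-depth* is the least height of such a forest, counted in vertices. It equals the maximum over the components, and deleting a vertex lowers it by at most one.

**Proposition 2.**

1. *A graph of tree-depth at most $d$ has no path on $2^d$ vertices. A graph whose paths have at most $m$ vertices has tree-depth at most $m$ [17].*
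2. *A graph of pathwidth less than $a$ with no path on $2^b$ vertices has tree-depth at most $10ab$ [13].*

**Programs.** We describe hard formulas as programs. A *program* has Boolean variables, data variables, an initial Boolean valuation, a Boolean halting condition, and finitely many commands. A command consists of

- a Boolean guard on the current and next Boolean values,
- a set of *assumed* literals over $V\cup V'$, and
- a set of *released* data variables.

For each data variable $v$ that it does not release, the command also assumes $v'=v$.

An *execution* is a sequence of commands and Boolean valuations that respects the guards and leads from the initial valuation to a halting one. It is *feasible* in a model if its assumed literals can be satisfied there.

A program translates into the formula
$$\mathit{init}\wedge\Big(\big(\textstyle\bigvee\mathit{commands}\big)\ \mathsf U\ \mathit{halt}\Big)$$
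of polynomial size. Here each Boolean variable is an atom comparing a fresh variable with a constant, and its next value is expressed with $\mathsf X$. These atoms create no edges.

Letters never contain complementary literals, so every word of this formula has the same edges as some execution. The formula is satisfiable exactly when some execution is feasible in a model of $\mathcal T$.

## 3 Recognising bounded lookback

Lookback is a supremum over both words and paths. One nondeterministic automaton can guess the two together.

**Lemma 1.** *There is an automaton $\mathcal P_\phi$, with states of size polynomial in $|\phi|$, that reads the words of $\phi$ and selects at most $2k$ dependency edges at each step. The selections of its accepting runs on $w$ are exactly the simple paths of positive length in $G(w)$.*

*Proof.* The automaton simulates $\mathcal N_\phi$. We first explain how it determines $\sim$ on $V^i\cup V^{i+1}$, which may depend on later letters.

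Let $L_i$ be the equivalence on $V^i$ generated by $C_0,\dots,C_{i-1}$. Let $R_i$ be the one generated by $C_i,\dots,C_{n-1}$. Then $L_0$ and $R_n$ are the identity. Moreover, $L_{i+1}$ is determined by $L_i$ and $C_i$, and $R_i$ is determined by $C_i$ and $R_{i+1}$.

The automaton computes the $L_i$, guesses the $R_i$, and checks these recurrences. The restriction of $\sim$ to $V^i\cup V^{i+1}$ is generated by $L_i$, $R_{i+1}$ and the equality edges of $C_i$.

For the classes meeting the current instant, the automaton stores their degrees in the selected graph and which of them are connected in it. It also counts the classes of degree one whose span has ended, and rejects if there are more than two.

Edges are selected one at a time. An edge may be selected only if it joins different components and keeps all degrees at most two. Hence fewer than $2k$ edges are selected per step, and the selected graph is always a disjoint union of paths. At the end, the automaton requires exactly two classes of degree one in total. This holds precisely when the selected edges form a single path. ∎

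**Theorem 1 (Recognition).** *It is decidable whether a quantifier-free formula $\phi$ has BL. Over LRA, LIA and EUF the problem is PSPACE-complete. Moreover, there is a polynomial $D$, independent of the theory, such that if $\phi$ has BL, then its lookback is below $2^{D(|\phi|)}$ and all its graphs $G(w)$ have tree-depth at most $D(|\phi|)$.*

*Proof.* Suppose an accepting run of $\mathcal P_\phi$ contains a cycle that selects an edge. Repeating the cycle gives accepting runs that select arbitrarily many edges. By Lemma 1, the lookback is infinite.

Suppose there is no such cycle. Then, on each accepting run, the transitions that select edges start in pairwise distinct states. The lookback is therefore at most $2k$ times the number of states, which is $2^{\mathrm{poly}(|\phi|)}$. Since the pathwidth is less than $2k$, Proposition 2(2) gives a polynomial bound on the tree-depth.

Thus BL fails exactly when some selecting transition lies on a cycle that is reachable and from which acceptance is reachable. This is decidable. For the three named theories, transitions can be checked in polynomial space, so the whole test is in PSPACE.

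For hardness, take a program with Boolean variables only. Whether it has an execution is PSPACE-complete. Append a loop that releases $x$, assumes $x'\ne x$, and may stop at any time. The resulting formula has BL exactly when the original program has no execution. ∎

The polynomial bound on tree-depth will be essential in Section 5. Proposition 2(1) alone would give only an exponential one.

## 4 Maximality of bounded lookback

We first make precise what it means to restrict dependency graphs.

**Definition 3 (Structural fragment).** Write $\psi\sqsubseteq\phi$ if every word of $\psi$ has exactly the same equality edges and dependency edges as some word of $\phi$. A class $\mathcal F$ of formulas over $\mathcal T$ is *structural* if $\phi\in\mathcal F$ and $\psi\sqsubseteq\phi$ imply $\psi\in\mathcal F$, for all formulas $\psi$ over $\mathcal T$.

Any requirement of the form "the edges of every word have property $P$" defines a structural class. The property may refer to variable names and instants, and it need not be closed under subgraphs. BL is one such class.

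**Theorem 2 (Dichotomy).** *Let $\mathcal T$ be LIA or EUF, and let $\phi$ be a quantifier-free formula. Satisfiability of the quantifier-free $\mathcal T$-formulas $\psi\sqsubseteq\phi$ is decidable if and only if $\phi$ has BL. Hence BL is the greatest structural class with decidable satisfiability over $\mathcal T$.*

*Proof.* If $\phi$ has BL, then so does every $\psi\sqsubseteq\phi$. Decidability follows from [11], or from Lemma 2 below.

Suppose $\phi$ does not have BL. We reduce from the halting problem for two-counter machines [16]. Assume that the first instruction of the machine resets both counters, and that its initial state is never re-entered.

We lay the computation along a path of $G(w)$. This path may move backwards as well as forwards in time. Extend $\mathcal P_\phi$ so that it guesses a machine state for each class on the path, and a direction and an instruction for each selected edge. It checks that

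- all in-degrees and out-degrees are at most one;
- each instruction leads from the state of its source to the state of its target;
- the first class has the initial state, and the last has the halting state.

This needs finitely much information for each current class, so the result is a finite automaton.

Turn this automaton into a program with one command per transition, keeping its state in Boolean variables. Every command releases all of $V$. It assumes the equalities between variables of the letter read, and discards the other literals of that letter. For each dependency edge $\{x,y\}$ of the letter, it assumes a valid literal mentioning both ends: $x+y=y+x$ in LIA, or $g(x,y)=g(x,y)$ in EUF.

For a selected edge directed from $x$ to $y$, the command also assumes the following literals. The table shows the instructions for the first counter.

| Instruction | LIA | EUF |
|---|---|---|
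| reset | $y=1$ | $l(y)=c,\ r(y)=c$ |
| increment | $y=2x$ | $l(y)=s(l(x)),\ p(l(y))=l(x),\ l(y)\ne c,\ r(y)=r(x)$ |
| decrement if positive | $x=2y$ | $l(x)\ne c,\ l(y)=p(l(x)),\ r(y)=r(x)$ |
| test for zero | $x\not\equiv_2 0,\ y=5x$ | $l(x)=c,\ l(y)=c,\ r(y)=r(x)$ |

For the second counter, replace 2 by 3 and exchange $l$ and $r$. These literals create no new edges, so the resulting formula $\psi$ satisfies $\psi\sqsubseteq\phi$.

Suppose an execution is feasible, and follow the selected path. We claim that a class with value $x$ represents the current counter values $(a,b)$, in the following sense.

- In LIA, $x=2^a3^b5^e$ for some $e\geq0$.
- In EUF, $l(x)=s^a(c)$ and $r(x)=s^b(c)$. Moreover, $s^i(c)\ne c$ and $p(s^i(c))=s^{i-1}(c)$ for $1\le i\le\max(a,b)$.

The reset establishes this invariant. Given the invariant, the literals of each other instruction imply that the instruction is enabled, and that the invariant holds at its target. Hence the machine halts.

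Conversely, suppose the machine halts in $m$ steps. Since $\phi$ does not have BL, some $G(w)$ contains a simple path with exactly $m$ edges. Assign the successive configurations to its classes, and arbitrary values to all other classes. For LIA, use the encoding above. For EUF, use the natural numbers, with $c=0$, successor $s$, predecessor $p$, and the projections $l,r$ of a pairing function. This gives a feasible execution. ∎

In particular, no restriction on dependency graphs that admits a formula without BL can guarantee decidability over all decidable theories.

## 5 Complexity of satisfiability

**Theorem 3 (Complexity).** *Satisfiability of quantifier-free BL formulas is*

- *EXPSPACE-complete over LRA;*
- *2EXPSPACE-complete over LIA;*
- *TOWER-complete over EUF, already for a fixed signature with symbols of arity at most two.*

We prove the upper bounds first, and then give a common framework for the lower bounds.

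### Upper bounds

Fix a BL formula $\phi$, and let $d$ bound the tree-depth of its graphs. By Theorem 1 we may take $d=D(|\phi|)$.

Let $w$ be a word of $\phi$, and fix an elimination forest of $G(w)$ of height at most $d$. Replace each occurrence in $\Omega(w)$ by its class. The variables of a literal are then pairwise adjacent, so they lie on one branch. Attach each non-ground literal to its deepest variable, and define
$$\Phi_v\;=\;\bigwedge\{\text{literals attached to }v\}\ \wedge\bigwedge_{u\text{ child of }v}\exists u.\,\Phi_u. \tag{1}$$

The free variables of $\Phi_v$ are among $v$ and its ancestors. The existential closure of $\Omega(w)$ is equivalent to the conjunction of its ground literals and the sentences $\exists v.\Phi_v$ for the roots $v$. As Example 1 shows, the number of quantifiers is unbounded. Their nesting depth, however, is at most $d$.

**Lemma 2.** *Over any theory, a satisfiable BL formula $\phi$ has a feasible word of length at most $\mathrm{tow}(\mathrm{poly}(|\phi|))$.*

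*Proof.* For a prefix $u$ of a word $w$ of $\phi$, let $H_u(V)$ be obtained from $\Omega(u)$ by renaming $V^{|u|}$ to $V$ and quantifying all other variables existentially.

Delete from $G(u)$ the classes that meet $V^{|u|}$. What remains is a subgraph of $G(w)$, so it has tree-depth at most $d$. Apply (1) to this subgraph, leaving the deleted classes free and naming each bound variable by its depth. This writes $H_u$ using $k+d$ variable names.

There are at most $s=(|\phi|+1)(k+d)^{2k}$ renamed literals of $\phi$ and equalities over these names. Put $N_0=2^s$ and $N_{i+1}=2^{s+N_i}$. After removing repeated conjuncts from the leaves upwards, $H_u$ is one of at most $N_d$ formulas.

Now take a shortest feasible word, together with an accepting run. Suppose it has the form $u_1u_2u_3$ with $u_2$ non-empty, where $u_1$ and $u_1u_2$ lead to the same state and $H_{u_1}\equiv H_{u_1u_2}$. Then $u_1u_3$ is accepted and is feasible in the same model, a contradiction. So its length is at most $N_d$ times the number of states of $\mathcal N_\phi$. ∎

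For arithmetic we bound the values in a run instead.

**Lemma 3 (Small values).** *If a word $w$ of $\phi$ is feasible, then $\Omega(w)$ has a solution in which every value has bit length at most*
$$2^{O(d)}\mathrm{poly}(|\phi|)\quad\text{over LRA},\qquad 2^{2^{O(d)}\mathrm{poly}(|\phi|)}\quad\text{over LIA}.$$
*The bounds do not depend on the length of $w$.*

*Proof.* We eliminate the quantifiers in (1) from the leaves upwards, and then choose values from the roots downwards. See the Appendix. ∎

**Corollary 1.** *For every fixed bound on the lookback, satisfiability of quantifier-free formulas over LRA is in PSPACE.*

*Proof.* By Proposition 2(1), $d$ is constant, so Lemma 3 gives values of polynomial bit length. Guess a run of $\mathcal N_\phi$ and these values one instant at a time. ∎

### Lower bounds

Under BL, information cannot be passed along an unbounded chain of constraints. It can still be passed through the control, if a value can be read repeatedly as a word.

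**Definition 4 (Scanner).** A *scanner of length $n$* is a program with a distinguished data variable, its *root*. It never releases the root, and it releases all its other data variables in its first step. It emits bits one at a time through its Boolean variables. Its executions, called *scans*, satisfy the following conditions.

- **(S1)** In every model of $\mathcal T$, a feasible scan emits $n$ bits, and these are determined by the value of the root.
- **(S2)** There is one model of $\mathcal T$ in which every word of $\{0,1\}^n$ is emitted by some feasible scan.
- **(S3)** The graphs of all scans, feasible or not, have tree-depth at most some number $\delta$.

A program can run disjoint copies of a scanner *in lockstep*: it advances each copy to its next output and feeds the bits to a finite automaton. A waiting copy keeps its values, so waiting does not change its graph. Every scan that is started is run to completion.

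**Lemma 4 (Simulation).** *Fix a deterministic Turing machine. From a scanner of length $n$ and an input that fits on the tape, one can construct in polynomial time a program that simulates the machine on $\Theta(n)$ tape cells. The program has a feasible execution exactly when the machine accepts within this space. Its graphs have tree-depth at most $\delta+1$.*

*Proof.* Encode configurations by $n$ bits, with a constant number of bits per cell and zeros as padding. A finite automaton reading two such words in lockstep can check that the second is the successor of the first.

Use two copies of the scanner. Scan the first, and check that it emits the initial configuration. Call this copy *current*. In each round, release the root of the other copy, scan both copies in lockstep, check the successor relation, and exchange their roles. Halt when an accepting configuration has been read.

By (S1), the word checked as the new configuration in one round is the word read as the old configuration in the next. So a feasible execution follows the computation of the machine. By (S2), an accepting computation gives a feasible execution.

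No literal mentions variables of both copies. Different scans of one copy share at most the vertex of its root. Each component thus contains at most one root vertex, and deleting it leaves subgraphs of single scans. By (S3), the tree-depth is at most $\delta+1$. ∎

By Proposition 2(1), the formula of this program has BL. It remains to build long scanners of small size.

**Lemma 5.** *Over LRA and over LIA, a scanner of length $2^h$ can be constructed in time polynomial in $h$.*

*Proof.* Let $x$ be the root. Release $y$, and then assume $y=x$. Repeat the following $2^h$ times, using a Boolean counter: choose $b\in\{0,1\}$, release $y$ while assuming $y=2y'+b$, and emit $b$. Finally, assume $y=0$.

The scan emitting $b_0b_1\cdots$ is feasible exactly when $x=\sum_i b_i2^i$. This gives (S1) and (S2). Apart from isolated vertices, its graph is a path with $2^h$ edges, which gives (S3). ∎

**Lemma 6.** *Over LIA, a scanner of length $2^{\Omega(2^h)}$ can be constructed in time polynomial in $h$.*

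*Proof.* Fix a deterministic machine that, on a tape of $m$ cells, lists the primes below $2^m$ in increasing order and then accepts. It writes each prime on one track, most significant bit first, and signals it by a special state. Simulate this machine by Lemmas 4 and 5, with $m=\Theta(2^h)$.

Let $x$ be a new root, and let $y,z$ be new variables. Whenever a prime $P$ is signalled, do the following.

1. Release $y$ and $z$, and then assume $y=0$.
2. Scan the current configuration again. For each binary digit $e$ of $P$, release $y$ while assuming $y'=2y+ez$.
3. Choose $b\in\{0,1\}$, assume $x=y+b$, and emit $b$.

The digit $e$ is known to the control, so all literals are linear.

In a feasible scan, the sequence of primes is fixed. For each of them, the three steps are feasible exactly when $x=Pz+b$ for some integer $z$. As $P\ge2$, the value of $x$ determines $b$, which gives (S1). The Chinese remainder theorem gives (S2). The length is the number of primes below $2^m$, which is $2^{\Omega(m)}$.

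Step 2 has at most $2^h$ iterations, even in an infeasible scan. No literal links $x$, $y$ or $z$ to the variables of the simulation. Deleting the vertex of $x$ therefore leaves the graph of the simulation and components with $O(2^h)$ vertices. This gives (S3). ∎

Over EUF, an exponential gain can be repeated indefinitely. The idea is to force the root to equal a very long ground term. Two variables that spell the same word then denote the same element, although no edge joins them.

**Lemma 7.** *Over EUF with a constant $c$, unary functions $f_0,f_1$, a binary function $g$ and a binary predicate $B$, a scanner of length greater than $\mathrm{tow}(h)$ can be constructed in time $2^{O(h)}$.*

*Proof.* For $u=u_1\cdots u_n$, let $[u]$ be the ground term $f_{u_n}(\cdots f_{u_1}(c)\cdots)$. We maintain one further condition.

- **(S4)** In every model, if a feasible scan emits $u$, then its root equals $[u]$.

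For (S2) we use the same model $M_0$ at all levels. Its domain is $\{0,1\}^*$, $c$ is the empty word, and $f_b$ appends $b$. Write $\#q$ for the number that the word $q$ denotes in binary, least significant bit first. Then $g(x,q)$ is the prefix of $x$ of length $\min(\#q,|x|)$, and $B(x,q)$ holds if $x$ has a 1 at position $\#q+1$. In $M_0$, the term $[u]$ denotes $u$.

*Base.* A scanner of length 2 with root $x$ chooses $u_1u_2$ and assumes $x=[u_1u_2]$. It assumes $B(x,c)$ if $u_1=1$, and its negation otherwise. It does the same with $B(x,f_1(c))$ and $u_2$. It then emits $u_1u_2$. Conditions (S1)–(S4) are immediate.

*Step.* Given a scanner of length $n$, we build one of length $2^n-1$ with root $x$. Take three copies of the given scanner, with roots $p$, $q$ and $r$. First release all variables except $x$, scan $r$, and check that it emits $0^n$. Then repeat the following round.

1. Release $p$ and $q$. Scan $p,q,r$ in lockstep. Check that $p$ and $r$ emit the same word, and that $q$ emits its binary successor, without overflow.
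2. Choose $b\in\{0,1\}$ and assume $g(x,q)=f_b(g(x,p))$. Assume $B(x,p)$ if $b=1$, and $\neg B(x,p)$ if $b=0$. In the first round, also assume $g(x,p)=c$. Emit $b$.
3. If $q$ emitted $1^n$, assume $g(x,q)=x$ and halt. Otherwise release $r$, scan $q$ and $r$ in lockstep, and check that they emit the same word.

Consider a feasible scan in an arbitrary model. By (S1) for the copies, in round $t=0,1,\dots$ the roots $p$ and $q$ emit the $n$-bit expansions of $t$ and $t+1$. So there are exactly $2^n-1$ rounds.

Let $a_t$ be the value of the ground term $[u]$, where $u$ is the $n$-bit expansion of $t$. This element depends only on the model. By (S4) for the copies, $p=a_t$ and $q=a_{t+1}$ in round $t$. If $b_t$ is the bit emitted in that round, then
$$g(x,a_0)=c,\qquad g(x,a_{t+1})=f_{b_t}(g(x,a_t)),\qquad g(x,a_{2^n-1})=x.$$
Hence $x=[b_0\cdots b_{2^n-2}]$, which is (S4). Also, $b_t=1$ exactly when $B(x,a_t)$ holds, which gives (S1).

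For (S2), work in $M_0$ and let $x$ be the desired word. Give $p,q,r$ the required binary expansions as values. Their scans are feasible by induction, and the new literals hold by the definitions of $g$ and $B$.

For (S3), delete the vertex of $x$. Each remaining component contains at most two root vertices of the copies: those of $p$ and $q$ from one round, or one vertex of $r$. Deleting them leaves subgraphs of single scans of the copies. So the tree-depth grows by at most three, whether or not the scan is feasible.

Each step uses three copies and a fixed finite control, so $h$ steps give a program of size $2^{O(h)}$. The lengths satisfy $n_0=2$ and $n_{i+1}=2^{n_i}-1$. By induction, $n_h>\mathrm{tow}(h)$. ∎

*Proof of Theorem 3.* Over LRA and LIA, guess a run of $\mathcal N_\phi$ together with values within the bounds of Lemma 3. Store only two consecutive assignments, and evaluate each letter on them. Since $d$ is polynomial in $|\phi|$, this takes exponential and doubly exponential space, respectively. Savitch's theorem removes the nondeterminism. Over EUF, test all words within the bound of Lemma 2 for feasibility. This is a TOWER procedure.

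For hardness, apply Lemma 4. For a machine using exponential space, use Lemma 5 with $h$ polynomial in the input length. For doubly exponential space, use Lemma 6 in the same way. For a problem in TOWER, use Lemma 7 with $h$ elementary in the input length. ∎

The last construction also satisfies the older condition of [3], which in our notation reads as follows. A formula is *feedback-free* if, in each $G(w)$, every path between two vertices containing occurrences of the same variable has a vertex whose span includes both their spans.

**Corollary 2.** *Satisfiability over EUF is TOWER-hard already for quantifier-free, feedback-free BL formulas.*

*Proof.* Arrange the data variables of Lemma 7 in a tree. Put $p$ and $r$ below $x$, put $q$ below $p$, and give each copy its own tree below its root. Modify the programs so that releasing a variable also releases all variables below it. This is harmless, because $q$ is always released together with $p$, and a root is released only between its scans.

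Apart from isolated vertices after halting, the span of a vertex of a variable is now contained in the span of one vertex of the parent variable. This defines a forest on the vertices. Every assumed literal, other than those of the form $v'=v$, mentions only current values of variables on one branch. So this is an elimination forest.

A path in a graph always contains a common ancestor of all its vertices in an elimination forest. The span of that ancestor includes the spans of both endpoints. ∎

## 6 Related work and conclusions

For quantifier-free formulas, we have shown that bounded lookback can be recognised, and that over LIA and EUF it is the exact limit of decidability among restrictions on dependency graphs. Its complexity separates three theories whose quantifier-free satisfiability problems are all NP-complete.

Decidability under feedback freedom is due to Damaggio, Deutsch and Vianu [3]. Felli, Montali and Winkler [6] introduced bounded lookback, and Geatti et al. [11] transferred it to satisfiability over arbitrary decidable theories. Lemma 2 is a quantitative form of their finiteness arguments. We know of no earlier elementary upper bound for BL over arithmetic, and of no earlier matching lower bound. Recent work on monitoring [12] identifies solvable classes that combine arithmetic with databases.

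Several ingredients are classical. The correspondence between tree-depth and quantifier depth appears in [18]. Lemma 3 follows the small-witness method of Ferrante and Rackoff [7] and the elimination procedure of Cooper [1]. Tree-depth has also been used for individual integer programs [9]. The use of primes in Lemma 6 is inspired by Fischer and Rabin [8], and the nested counters of Lemma 7 by Stockmeyer [20]. What is needed here in addition is to implement such counters without long dependencies, even on infeasible executions.

Undecidability with a single integer variable goes back to Minsky [16]; see Demri and Gascon [5] for temporal logic. Undecidability for uninterpreted programs is discussed in [15]. Theorem 2 shows that such encodings fit into the exact dependency graphs of every formula without BL. A dichotomy in a similar spirit holds for homomorphism problems on automatic structures [2].

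We have not proved the dichotomy for LRA. Our argument needs an undecidable machine model with one register. Over LRA, the one-register problem includes reachability for one-dimensional piecewise affine maps [14], which we do not settle. Theorem 2 also leaves room for fragments that inspect the constraints themselves, such as the monotonicity fragment of [11]. Finally, Lemma 7 uses a binary function, and the complexity of BL with only unary functions remains to be determined.

## A Proofs

*Proof of Lemma 3.* After clearing denominators and merging equal variables, all numbers in the literals of $\Omega(w)$ have bit length $\mathrm{poly}(|\phi|)$. The same holds for the product of the moduli occurring in $\phi$.

In both theories we choose values from the roots of the forest downwards. We maintain that, when $v$ is reached, $\exists v.\Phi_v$ holds for the values of its ancestors. This is true at the roots because $w$ is feasible. By (1), any value of $v$ satisfying $\Phi_v$ makes it true at the children of $v$. It therefore suffices to find a small witness for $\Phi_v$.

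*LRA.* Consider a Boolean combination of strict and non-strict inequalities whose integer coefficients and constants have absolute value at most $C$. To eliminate an existential quantifier, pass to disjunctive normal form and apply Fourier–Motzkin elimination. Every new inequality combines two old ones, so its numbers are bounded by $2C^2$. Conjunction does not change the bound, however many conjuncts there are.

Thus every $\Phi_v$ has a quantifier-free equivalent with numbers bounded by some $C$ with $\log C\le2^d\,\mathrm{poly}(|\phi|)$.

Suppose the ancestors of $v$ have a common denominator $Q$ and absolute values at most $H\geq1$. The truth value of $\Phi_v$ can change only at the zeros of its inequalities, viewed as functions of $v$. So there is a witness among 0, these zeros, their pairwise midpoints, and the zeros plus or minus one.

Such a witness has absolute value at most $dCH+1$. Together with the ancestors, it has a common denominator of at most $2C^2Q$. After $d$ levels, the bit length is $O(d\log(dC))$, as claimed.

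*LIA.* Call a formula *$(C,K,M)$-bounded* if it is a Boolean combination of

- inequalities $\sum_j c_jx_j+c_0\ge0$ with $|c_j|\le C$ for $j\geq1$ and $|c_0|\le K$, and
- conditions on the residues of variables modulo $M$.

Let $\chi(\bar x,y)$ be such a formula. Consider its inequalities $cy+t(\bar x)\ge0$ with $c\ne0$, together with $y\ge0$, and call the numbers $-t(\bar x)/c$ *breakpoints*.

If a solution $y$ is more than $M$ away from every breakpoint, then moving it by $M$ towards the nearest one changes no atom. Hence, if there is a solution, there is one within distance $M$ of a breakpoint. It satisfies
$$cy+t(\bar x)=e\qquad\text{for one of these inequalities and an integer }e\text{ with }|e|\le CM. \tag{2}$$

It follows that $\exists y.\chi$ is equivalent to the disjunction, over these choices, of
$$c\mid e-t(\bar x)\quad\wedge\quad\chi\big(\bar x,(e-t(\bar x))/c\big).$$

Multiply each substituted inequality by $|c|$. Its coefficients are then bounded by $2C^2$, and its constant by $2CK+C^2M$. The divisibility condition, and the residue of the quotient modulo $M$, depend only on $\bar x$ modulo $|c|M$. So $\exists y.\chi$ has a $(2C^2,\;2CK+C^2M,\;C!\,M)$-bounded equivalent.

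Conjunction again preserves the parameters. Iterating at most $d$ times, every $\Phi_v$ has a $(C,K,M)$-bounded equivalent with
$$\log C\le2^d\,\mathrm{poly}(|\phi|),\qquad \log K,\ \log M\le2^{2^{O(d)}\mathrm{poly}(|\phi|)}.$$

If the ancestors of $v$ have absolute values at most $H$, then (2) gives a witness of absolute value at most $dCH+K+CM$. Applying this along at most $d$ levels gives the stated bound. ∎
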